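# Certificates Below the Quantization Step: Worst-Case System Identification and Guaranteed Cost Control from Quantized Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust control of a plant identified from quantized state and input data requires an error bound that can be computed from those data. Ataei, Maity, and Goswami gave such a bound for noise-free linear plants. For $b$-bit data it stays above a constant times $2^{-b}$, however many transitions $T$ are recorded. We construct a model and a worst-case error bound from $O(\log T)$ linear programs. The bound holds under the same excitation condition and is never larger. We analyze its size for controllable plants under unsaturated random excitation. If the state matrix is invertible with no eigenvalue on the unit circle, and $b$ is large enough, one trajectory gives the bound $O(2^{-b-c\sqrt{\log T}})$ with high probability. It therefore vanishes at a fixed word-length. For almost every plant, no worst-case bound improves the order $\sqrt{\log T}$ of this exponent. For almost every plant with $n$ states and $m$ inputs, we also determine the number of certifiable bits as $b\to\infty$. It is $\sqrt{b\log T}+O(b)$ for one trajectory whose length is a large fixed power of $2^b$, and $(n+Lm+1)b+O(\log b)$ for sufficiently many trajectories of length $L$. The resulting guaranteed cost approaches the optimal cost at the rate of the error bound.

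## I. Introduction

A lightweight robot can leave system identification to a remote computer, but the data it sends over a narrow link must be quantized. The computer then has to return a model together with a bound on its error, so that a controller can be certified for the actual plant. How small such a bound can be determines what a given link can support.

Ataei, Maity, and Goswami [1] bound the least-squares error using only the quantized data and the resolution, and pass this bound to a linear matrix inequality (LMI) for guaranteed cost control. Their bound is at least proportional to the quantization step. Li and Yang [2] obtain stabilization from sufficiently finely quantized states, also through a residual bound proportional to the step. For general bounded measurement errors, Bisoffi *et al.* [3] and Wang and Angeli [4] describe the compatible plants one transition at a time. Both note that they leave unused the error shared by adjacent transitions.

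The exact set of compatible plants is nonconvex. It has been approximated by polynomial optimization [5], [6] and by sequences of linear programs [7]. Convergence rates for set-membership estimation are known under random process noise with exactly observed regressors [8], [9]. Quantization errors are instead deterministic functions of the signals, and they affect the regressors too. We know of no earlier result showing that a worst-case bound vanishes when states and inputs pass through a fixed quantizer.

In this paper we show that it does. A stretch of data that passes near a corner of its quantization cell constrains the plant much more finely than the cell width, and longer stretches can pass closer to corners. A static form of this effect is familiar from digitized straight lines [10], and number theory has been applied to the invertibility of quantized systems [11]. Our computation follows the set-membership tradition of [7]. Our analysis uses greedy digit expansions in the manner of Rényi [12] and two classical Diophantine theorems [13], [14].

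The contributions are as follows. The rates in (ii) and (iii) assume controllability and unsaturated random excitation, and hold with high probability.

1. We give a data-only bound that is smaller than that of [1] by at least the condition number of the data.
2. If the state matrix is invertible with no eigenvalue on the unit circle, the bound tends to zero at every sufficiently large fixed word-length. For almost every plant its exponent has the best possible order, $\sqrt{\log T}$.
3. For almost every plant we find the best dependence on the word-length, both for one long trajectory and for repeated short ones. We also show that treating transitions separately leaves a positive error floor.
4. We transfer the upper and lower bounds to the guaranteed cost.

Section II states the problem, and Section III constructs and analyzes the bound. Section IV treats control, Section V gives examples, and Section VI concludes.

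*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $|\cdot|_1,|\cdot|_\infty$ are the usual vector norms. We write $\|x\|_P^2=x^\top Px$, $e_i$ for a unit coordinate vector, $(\cdot)^\dagger$ for the pseudoinverse, and $\langle s\rangle$ for the distance from $s$ to $\mathbb Z$. Logarithms have base 2.

## II. Problem Statement

Consider the plant
$$x_{t+1}=Ax_t+Bu_t=G\psi_t,\qquad G=[A,B]\in\mathbb R^{n\times d},\quad \psi_t=(x_t,u_t),\tag{1}$$
where $d=n+m$. The cost is $\sum_{t\ge0}(x_t^\top Qx_t+u_t^\top Ru_t)$ with $Q,R\succ0$.

A *record* consists of one or more trajectories with $T\ge2$ transitions in total. A *sample* is one scalar entry of a state or input. A *window* of length $L$ is a stretch of $L$ consecutive transitions. It is determined by its *parameter* $\xi\in\mathbb R^{n+Lm}$, which lists its first state and its inputs.

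Each of the $d$ channels has a fixed range of length $\ell_j$ with $0$ in its interior. The range is cut into $2^b$ half-open cells of width $\ell_jh$, where $h=2^{-b}$. Cell endpoints are called *thresholds*. Only the cell of each sample is transmitted, and a tilde denotes its midpoint. The errors in $x_t$ and $\psi_t$ are thus at most
$$\varepsilon_x=\tfrac h2\|(\ell_1,\dots,\ell_n)\|,\qquad \varepsilon=\tfrac h2\|(\ell_1,\dots,\ell_d)\|.$$

**Assumption 1.** $(A,B)$ is controllable, and no sample leaves its range.

**Definition 1.** A matrix $G'$ is *consistent* if it has trajectories that produce the received record. A *certificate* is a ball, computed from the quantized record, that contains every consistent matrix. We write $\rho_\star$ for the supremum of the radii $r$ such that every $G'$ with $\|G'-G\|\le r$ is consistent.

Any bound that uses only the quantized data and is correct for all plants and inputs defines a certificate. Every certificate has radius at least $\rho_\star$.

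The next assumption is used only to estimate the size of our certificate. Neither its computation nor its validity depends on it.

**Assumption 2.** The input is $u_t=-K_0x_t+v_t$, where $A_0=A-BK_0$ is Schur. The vectors $x_0,v_0,v_1,\dots$ are independent, and the $v_t$ are identically distributed. Each vector has a bounded density of bounded support that is bounded below near the origin. Different trajectories are independent and identically distributed.

For a stable plant, $K_0=0$ with uniform $x_0$ and $v_t$ centered at the origin is allowed.

Positive constants $c,C$ may change from line to line. They may depend on the plant, the ranges, the excitation, and any parameter declared fixed, but not on $b$ or $T$. "Large" means above a threshold with the same dependence. "Almost every $G$" refers to Lebesgue measure, with the ranges chosen beforehand.

### A. System Identification

Let $\tilde\Psi$ and $\tilde X^+$ have columns $\tilde\psi_t$ and $\tilde x_{t+1}$. Put $\hat G=\tilde X^+\tilde\Psi^\dagger$ and $\sigma=\sigma_{\min}(\tilde\Psi)$. The proof of [1, Theorem 1] uses the robust excitation condition
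$$\sigma>\sqrt T\varepsilon\tag{2}$$
and gives
$$\|G-\hat G\|\le\rho:=\frac{T(\|\hat G\|_2\Gamma_W+\Gamma_Y)}{(\sigma-\sqrt T\varepsilon)^2},\tag{3}$$
where
$$\Gamma_W=\frac{2\varepsilon\sigma_{\max}(\tilde\Psi)}{\sqrt T}+\varepsilon^2,\qquad
\Gamma_Y=\frac{\sigma_{\max}(\tilde X^+)\varepsilon+\sigma_{\max}(\tilde\Psi)\varepsilon_x}{\sqrt T}+\varepsilon_x\varepsilon .$$
Our aim is to replace $(\hat G,\rho)$ by a certificate whose radius is close to $\rho_\star$.

## III. Effects of Quantization on the Certified Model

### A. The Certificate

Let $w$ list all true samples, and let $\mathcal B$ be the product of the closures of their cells. Each sample is listed once, so consecutive transitions share a state. Start from
$$G_0=\hat G,\qquad r_0=\frac{\sqrt T(\|\hat G\|_2\varepsilon+\varepsilon_x)}{\sigma-\sqrt T\varepsilon}.$$
Given $(G_k,r_k)$, let $\mathcal P_k$ be the set of $G'$ for which some $w'\in\mathcal B$ satisfies
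$$\big|x'_{t+1}-G_k\psi'_t-(G'-G_k)\tilde\psi_t\big|_\infty\le\varepsilon r_k\quad\text{for all transitions }t.\tag{4}$$
These constraints are linear in $(G',w')$, and $\mathcal P_k$ is bounded because $\tilde\Psi$ has full row rank.

Minimize and maximize each entry of $G'$ over $\mathcal P_k$. If the half-diagonal of the resulting box is below $r_k$, let $(G_{k+1},r_{k+1})$ be its center and half-diagonal. Otherwise keep $(G_k,r_k)$. The output $(\bar G,\bar\rho)$ is the pair after $\lceil\log T\rceil$ rounds. This takes $2nd\lceil\log T\rceil$ linear programs, each of size $O(T)$.

**Theorem 1 (Validity).** *For every unsaturated record satisfying (2), every consistent $G'$ satisfies $\|G'-\bar G\|\le\bar\rho$. Moreover,*
$$\bar\rho\le r_0\le\frac{\sigma_{\min}(\tilde\Psi)}{\sigma_{\max}(\tilde\Psi)}\,\rho,\qquad\text{while}\qquad\rho\ge\frac{\varepsilon_x}{\max_t\|\tilde\psi_t\|}\ge c\,2^{-b}.$$

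*Proof.* Let $G'$ be consistent, with samples $w'$ and quantization error matrices $E_\Psi,E_+$. The standard least-squares identity $\hat G-G'=(G'E_\Psi-E_+)\tilde\Psi^\dagger$ gives
$$\sigma\|\hat G-G'\|\le\sqrt T\big[(\|\hat G\|_2+\|\hat G-G'\|)\varepsilon+\varepsilon_x\big].$$
Hence $\|G'-G_0\|\le r_0$.

Suppose that $\|G'-G_k\|\le r_k$. The vector in (4) equals $(G'-G_k)(\psi'_t-\tilde\psi_t)$, so $G'\in\mathcal P_k$. Hence $\|G'-G_{k+1}\|\le r_{k+1}$, and validity follows by induction.

Keeping only the terms with $\sigma_{\max}(\tilde\Psi)$ in $\Gamma_W$ and $\Gamma_Y$ gives $\rho\ge r_0\sigma_{\max}(\tilde\Psi)/\sigma$. Finally, $r_0\ge\sqrt T\varepsilon_x/\sigma$ and $\sigma\le\sqrt T\max_t\|\tilde\psi_t\|$. ∎

**Remark 1.** The least-squares error itself is at most $\min\{r_0,\|\bar G-\hat G\|+\bar\rho\}$. This number is at most $\rho$, and it exceeds the true error $\|G-\hat G\|$ by at most $2\bar\rho$.

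### B. Main Results

In the next two theorems, each upper bound on $\bar\rho$ includes the assertion that (2) holds.

**Theorem 2 (One trajectory).** *Let the record be one trajectory, and let Assumptions 1 and 2 hold.*

*(a) Suppose that $A$ is invertible and has no eigenvalue on the unit circle. For all large $b$ and all large $T$, with probability at least $1-T^{-2}$,*
$$\bar\rho\le C\,2^{-b}\,2^{-c\sqrt{\log T}}.$$

*(b) For almost every $G$ and all $b,T$, with probability at least $1-T^{-2}$,*
$$\rho_\star\ge2^{-C(b+\sqrt{b\log T})}.$$

*(c) For almost every $G$ the following holds. Fix $\alpha\ge n+m$ and let $T=\lceil2^{\alpha^2b}\rceil$. With probability tending to one as $b\to\infty$,*
$$c\,b^{-2}\,2^{-(\alpha+1)b}\le\rho_\star\le\bar\rho\le2^{-(\alpha+1-m)b}.$$

For almost every plant and each large fixed $b$, parts (a) and (b) show that $\log(1/\bar\rho)$ and $\log(1/\rho_\star)$ both have order $\sqrt{\log T}$. In part (c), both equal $\sqrt{b\log T}$ up to an error of at most $mb+O(\log b)$.

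**Theorem 3 (Trajectories of fixed length).** *Fix $L\ge1$ and put $D=n+Lm$. The following hold for almost every $G$.*

*(a) Every unsaturated record made of trajectories of length $L$ has*
$$\rho_\star\ge c\,b^{-2}\,2^{-(D+1)b}.$$

*(b) Let Assumptions 1 and 2 hold, and let the record be $T/L$ trajectories of length $L$, or one trajectory of length $T$. For all large $b$ and $T$, with probability at least $1-T^{-2}$,*
$$\bar\rho\le C\Big[b^{2D}\,2^{-(D+1)b}+2^{-b}\Big(\frac{b^{2D}\log T}{T}\Big)^{1/(D+1)}\Big].$$

Once $T\ge2^{D(D+1)b}$, the two bounds of Theorem 3 agree up to a power of $b$.

### C. Proofs of the Upper Bounds

**Lemma 1 (Excitation).** *Under Assumptions 1 and 2, there are $a>0$ and $n_0$ with the following property. For every $L$, one trajectory contains $\lfloor T/(n_0+L)\rfloor$ windows of length $L$ such that, given the earlier ones, the parameter of each has density at least $2^{-CL}$ wherever all samples of the window lie in $[-a,a]$. The same bound holds for independent trajectories of length $L$.*

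*For one trajectory, or for trajectories of a fixed length, and for large $b$, condition (2) and the bound $r_0\le Ch$ hold except with probability $Ce^{-cT}$.*

*Proof.* Condition on the past up to a state $x_s$, which is bounded. For $n_0\ge n$, the last $n$ excitations contribute to $x_{s+n_0}$ through $[B,A_0B,\dots,A_0^{n-1}B]$. This matrix has full row rank, so their contribution has density at least $c$ on a ball of some radius $2a_1$ about the origin.

Choose $n_0$ so that $\|A_0^{n_0}x_s\|\le a_1/2$. With probability at least $c$, the remaining $n_0-n$ excitations contribute at most $a_1/2$. Thus $x_{s+n_0}$ has density at least $c$ on the ball of radius $a_1$. Each later input has conditional density at least $c$ wherever $u_t+K_0x_t$ is small. Multiplying these bounds proves the first claim. For independent trajectories no waiting time is needed.

It follows that at $cT$ times, $\psi_t$ has conditional density at least $c$ on a fixed cube about the origin. Take $d$ small balls in this cube, centered at nonzero points of the $d$ coordinate axes. By Chernoff's bound, each is visited $cT$ times except with probability $Ce^{-cT}$. For large $b$ this gives $\tilde\Psi\tilde\Psi^\top\succeq cTI$. Hence (2) holds, $\|\hat G\|_2\le C$, and $r_0\le Ch$. ∎

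We take $a$ so small that $[-a,a]$ lies inside every range. For vectors $\lambda_t\in\mathbb R^n$ indexed by transitions, define
$$F_\lambda(w')=\sum_t\lambda_t^\top(x'_{t+1}-G\psi'_t),\qquad \operatorname{sl}(\lambda)=-\min_{w'\in\mathcal B}F_\lambda(w').$$
Since $F_\lambda(w)=0$, the *slack* $\operatorname{sl}(\lambda)$ is a sum over samples. A sample contributes the modulus of its coefficient in $F_\lambda$ times its distance to one end of its cell. That end is the lower one for a positive coefficient and the upper one for a negative coefficient.

**Lemma 2 (Contraction).** *Let (2) hold. Suppose that for every $\Delta\in\mathbb R^{n\times d}$ with $\|\Delta\|=1$ there is $\lambda$ with*
$$\sum_t|\lambda_t|_1\le C_0,\qquad \operatorname{sl}(\lambda)\le\gamma,\qquad \sum_t\lambda_t^\top\Delta\tilde\psi_t\le-\mu<0 .$$
*If $4\sqrt{nd}\,C_0\varepsilon\le\mu$, then $\bar\rho\le2\sqrt{nd}\,\gamma/\mu+r_0/T$.*

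*Proof.* Let $(G',w')$ satisfy (4), with $G'\ne G$. Then
$$x'_{t+1}-G\psi'_t=(G'-G)\tilde\psi_t+f_t,$$
where $f_t$ is the vector in (4) plus $(G_k-G)(\psi'_t-\tilde\psi_t)$. Thus $|f_t|_\infty\le2\varepsilon r_k$. Taking $\lambda$ for the direction of $G'-G$ gives
$$-\gamma\le F_\lambda(w')\le-\mu\|G'-G\|+2C_0\varepsilon r_k .$$
So $\mathcal P_k$ lies within $(\gamma+2C_0\varepsilon r_k)/\mu$ of $G$, and $r_{k+1}\le\sqrt{nd}\,\gamma/\mu+r_k/2$. Iterating $\lceil\log T\rceil$ times proves the claim. ∎

Both upper bounds obtain small slack from the same construction. Let a window be parametrized linearly by a vector $\zeta$, some of whose entries are samples. Let one state sample, the *output*, equal $g^\top\zeta$ with $|g|_1\le C$.

Call $\zeta^*$ a *$\gamma$-corner* if its sample entries lie on thresholds and its output exceeds a threshold by an amount in $[\gamma,2\gamma]$. Its *cube* is the open cube of side $c\gamma$ with vertex $\zeta^*$ that extends, in each coordinate, in a direction that does not increase the output.

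On this cube the output stays above that threshold, by at most $2\gamma$. Each sample entry with $g_j>0$ is within $c\gamma$ of the upper end of its cell, and each with $g_j<0$ is within $c\gamma$ of the lower end. Therefore:

> $(*)$ If the true window lies in the cube of a $\gamma$-corner, then the terms "output $-\sum_jg_j\zeta'_j$" in $F_\lambda$, summed over the sample entries, contribute at most $C\gamma$ to the slack.

**Proof of Theorem 2(a).** Constants in this proof do not depend on $L$, which is chosen at the end.

*Step 1: Multipliers.* Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $A$ for the inside and outside of the unit circle. Put $\Phi_k=A^k\Pi_-$ for $k\ge0$ and $\Phi_k=-A^k\Pi_+$ for $k<0$. Then $\|\Phi_k\|\le C2^{-c|k|}$. Also, $\Phi_{k+1}-A\Phi_k$ equals $I$ for $k=-1$ and $0$ otherwise.

Number the times of a window $-L,\dots,L$. Parametrize it by $\zeta=(y,u_{-L},\dots,u_{L-1})$, where $y=\Pi_-x_{-L}+\Pi_+x_L$. Solving the stable part forward and the unstable part backward gives
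$$x_t=(A^{t+L}\Pi_-+A^{t-L}\Pi_+)y+\sum_{s=-L}^{L-1}\Phi_{t-1-s}Bu_s .\tag{5}$$
So every sample is at most $C|\zeta|_\infty$ in modulus. The map $\xi\mapsto\zeta$ has determinant $\det(\Pi_-+A^{2L}\Pi_+)$, which is nonzero and at most $2^{CL}$ in modulus. The density bound of Lemma 1 therefore holds for $\zeta$ as well.

For an index $i$, take $\lambda_t^\top=e_i^\top\Phi_{-1-t}$ on the window and zero elsewhere. Then $\sum_t|\lambda_t|_1\le C$, and telescoping gives
$$F_\lambda(w')=x'_{0,i}-\sum_te_i^\top\Phi_{-1-t}Bu'_t+e_i^\top(\Phi_{-L}x'_L-\Phi_Lx'_{-L}).\tag{6}$$
The last term contributes at most $Ch2^{-cL}$ to the slack. The output is $x_{0,i}$.

*Step 2: Finitely many windows detect every direction.* Let $\Delta\ne0$. By controllability, the plant has a finitely supported trajectory $\psi^\circ$ on $\mathbb Z$ with $\Delta\psi^\circ_0\ne0$. The sequence $z_t=\sum_s\Phi_{t-1-s}\Delta\psi_s^\circ$ satisfies $z_{t+1}=Az_t+\Delta\psi_t^\circ$, so it is not identically zero. After shifting and scaling $\psi^\circ$, its samples lie in $[-a/2,a/2]$ and $z_{0,i}<0$ for some $i$.

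By compactness of the unit sphere, there are finitely many pairs $(\psi^\circ,i)$ and a number $\mu>0$ such that every unit $\Delta$ has $z_{0,i}\le-2\mu$ for one of them.

Let $(-L,L)$ contain all their supports, and let $\zeta^\circ$ be the parameter of $\psi^\circ$. By (5), there is $\beta>0$, independent of $L$, such that on the cube $Z=\{|\zeta-\zeta^\circ|_\infty\le\beta\}$ all samples lie in $[-a,a]$ and
$$\sum_t\lambda_t^\top\Delta\tilde\psi_t\le z_{0,i}+C(\beta+h)\le-\mu$$
for the corresponding $\Delta$ and large $b$.

*Step 3: Corners are plentiful.* At least one of $e_i^\top\Pi_-$ and $e_i^\top\Pi_+$ is nonzero. Let $\mathcal R=[B,AB,\dots,A^{n-1}B]$. In the first case, split the negative times into consecutive groups of $n$, starting from $-1$. Up to order, the coefficients in $x_{0,i}$ of the inputs of group $k=0,1,\dots$ form the row $e_i^\top\Pi_-A^{kn}\mathcal R$. In the second case use the nonnegative times, which give $-e_i^\top\Pi_+A^{-(k+1)n}\mathcal R$.

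In each group select the input sample for which a move by one cell changes $x_{0,i}$ the most, and call this change $hp_k$. Since $\mathcal R$ has full row rank and $A$ is invertible,
$$p_0\ge c,\qquad p_{k+1}\ge cp_k,\qquad p_k\le C2^{-ck}.$$
Put $k_1=\lfloor L/n\rfloor-1$ and $\gamma=hp_{k_1}$. For large $L$ we have $h2^{-CL}\le\gamma\le Ch2^{-cL}$.

Start from any $\zeta$ with $|\zeta-\zeta^\circ|_\infty\le\beta/2$, and keep $y$ fixed. Round all inputs to thresholds, and let $\tau$ be a threshold nearest to the resulting $x_{0,i}$. For $k=0,\dots,k_1$ in turn, move the selected input of group $k$ by a whole number of cells so that
$$x_{0,i}-\tau\in[hp_k,2hp_k).$$
The first move takes at most $\ell_i/p_0+2$ cells, and move $k\ge1$ takes at most $2p_{k-1}/p_k+2$ cells. Both numbers are at most $C$. Each input is moved at most once, so we reach a $\gamma$-corner within $Ch$ of $\zeta$ in the maximum norm.

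Do this from each point of a grid of spacing $C'h$, with $C'$ large. For large $b$ we obtain at least $(c/h)^{n+2Lm}$ disjoint corner cubes inside $Z$. Their total volume is at least
$$(c\gamma/h)^{n+2Lm}\ge2^{-CL^2}.$$

*Step 4: Conclusion.* By Lemma 1, each of $\lfloor T/(n_0+2L)\rfloor$ windows falls in one of these cubes with conditional probability at least $2^{-C_1L^2}$. Choose $L=\lfloor\sqrt{\log T/(2C_1)}\rfloor$, so that this probability is at least $T^{-1/2}$.

Except with probability $C\exp(-c\sqrt{T/\log T})$, every pair $(\psi^\circ,i)$ has such a window. By $(*)$ and (6), its slack is at most $Ch2^{-cL}$. Lemmas 1 and 2 now give $\bar\rho\le Ch2^{-cL}+Ch/T$ for large $b$. ∎

For Theorem 3(b) we use two published results.

- **Bernik–Kleinbock–Margulis [13, Theorem 1.1], special case.** Let $f_1,\dots,f_D$ be real polynomials on $\mathbb R^s$ such that $1,f_1,\dots,f_D$ are linearly independent. At almost every point there is $c>0$ such that $\langle q^\top f\rangle\ge c|q|_\infty^{-D}\log^{-2}(2|q|_\infty)$ for all nonzero $q\in\mathbb Z^D$.
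- **Transference [14, Chapter V, Theorem VI].** Suppose that $\langle q^\top f\rangle\ge\eta$ for all integer vectors with $0<|q|_\infty<X$. Put $N=\lfloor X^{-D}\eta^{-1}\rfloor$. For every real $z$ there is $q\in\mathbb Z^D$ with $|q|_\infty\le\frac12(N+1)X$ and $\langle q^\top f-z\rangle\le\frac12(N+1)\eta$.

**Proof of Theorem 3(b).** In a window with times $0,\dots,L$ we have $x_L=H(G)\xi$, where $H(G)=[A^L,A^{L-1}B,\dots,B]$. Take $\lambda_t^\top=e_i^\top A^{L-1-t}$, and let $g^\top$ be row $i$ of $H(G)$. Then
$$F_\lambda(w')=x'_{L,i}-g^\top\xi',\qquad \sum_t\lambda_t^\top\Delta\psi_t=e_i^\top H'(G)[\Delta]\,\xi ,$$
where $H'$ is the derivative of $H$.

At $A=I$, the first and last blocks of $H'(G)[\Delta]$ are $L\Delta_A$ and $\Delta_B$. So $H'(G)$ is injective there, and hence for almost every $G$. Compactness gives finitely many pairs $(\xi^\circ,i)$ and numbers $\beta,\mu>0$ with the following property. For each unit $\Delta$, one pair has $\sum_t\lambda_t^\top\Delta\tilde\psi_t\le-\mu$ throughout $Z=\{|\xi-\xi^\circ|_\infty\le\beta\}$ for large $b$. We may also arrange that all samples lie in $[-a,a]$ on $Z$.

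Let $\omega_j$ be the range length of the channel of $\xi_j$, and put $f_j=g_j\omega_j/\ell_i$. The polynomials $1,f_1,\dots,f_D$ in $G$ are linearly independent. Indeed, $(A^kB)_{ij}$ is nonzero, homogeneous of degree $k$ in $A$, and linear in column $j$ of $B$. The entries $(A^L)_{ij}$ do not involve $B$, and they have independent differentials at $A=I$.

Put $X=c_22^b/b^2$. For almost every $G$, the first cited result allows $\eta=c_1X^{-D}b^{-2}$ in the second, with $c_1\le1$. Every residue modulo 1 is then within $X^{-D}$ of some $q^\top f$ with $|q|_\infty\le(c_2/c_1)2^b$.

Start from a point of thresholds nearest to $\xi^\circ$, and move entry $j$ by $q_j$ cells. The output $x_{L,i}$ moves by $\ell_ih\,q^\top f$. For small $c_2$, these points stay within $\beta/2$ of $\xi^\circ$. Modulo the cell width $\ell_ih$, their outputs come within
$$\gamma_0=C_2b^{2D}h^{D+1}$$
of every value.

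Let $3\gamma_0\le\gamma\le c_3h$ with $c_3$ small. The interval $[\gamma,2\gamma]$ contains at least $\gamma/(6\gamma_0)$ disjoint intervals of length $3\gamma_0$. Each supplies a different $\gamma$-corner, and the cubes of these corners are disjoint and lie in $Z$. By Lemma 1, each of $cT$ windows falls in one of them with conditional probability at least
$$c\gamma^{D+1}/\gamma_0\ge c\,b^{-2D}(\gamma/h)^{D+1}.$$

Choose $\gamma=3\gamma_0+C_3h(b^{2D}\log T/T)^{1/(D+1)}$ with $C_3$ large. If $\gamma\le c_3h$, every pair $(\xi^\circ,i)$ has such a window except with probability $CT^{-3}$. Then $(*)$ and Lemmas 1 and 2 give $\bar\rho\le C\gamma$. If $\gamma>c_3h$, the same bound follows from $\bar\rho\le r_0\le Ch$. ∎

### D. Proofs of the Lower Bounds

Let $W_L(G)$ be the matrix that maps the parameter of a window of length $L$ to all its $n+Ld$ samples. Its entries are polynomials in $G$ of degree at most $L$. The *rank* of a set $J$ of samples is the rank of the corresponding rows $W_{L,J}(G)$.

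**Lemma 3 (Shadowing).** *For almost every $G$ there is $C$ with the following property, for all $b,L\ge1$ and $0<\theta\le1/2$. Let $w$ be an unsaturated trajectory of $G$ of length $L$, and let $J$ be a set of its samples of rank $k$. If*
$$\|G'-G\|\le\theta\,C^{-L}b^{-2}2^{-(k+1)b},$$
*then $G'$ has a trajectory $w'$ such that, for each $j\in J$ and each end $\tau$ of the cell of $w_j$,*
$$|w'_j-w_j|\le\theta|w_j-\tau|.\tag{7}$$
*In particular, $w'_j$ and $w_j$ lie in the same cell.*

*Proof.* For given $(b,L,k)$, form the following family of polynomials in $G$:

- all $k\times k$ minors of $W_L$;
- all determinants of $(k+1)\times k$ submatrices of $W_L$ bordered by a column of thresholds of the corresponding channels;
- all partial derivatives of these, of every order.

Discard those that vanish identically. The family has at most $C^L2^{(k+1)b}$ members, each of degree at most $N=L(n+Lm)$. At almost every $G$, no member of any family vanishes.

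A nonzero univariate polynomial $f$ of degree at most $N$ satisfies $|f'(t)/f(t)|\le N/\operatorname{dist}(t,\text{roots})$. So $|f'|>\Lambda|f|$ holds on a set of length at most $2N^2/\Lambda$. By Fubini's theorem, the same bound holds for the measure of $\{|\partial f|>\Lambda|f|\}$ in a unit cube, for each member $f$ and each first partial derivative $\partial$.

Take $\Lambda=\Lambda_0C_1^Lb^22^{(k+1)b}$ with $C_1$ large. Summed over all members, all $\partial$, and all $(b,L,k)$, these measures total at most $C/\Lambda_0$. Hence almost every $G$ avoids all these sets for some $\Lambda_0$.

At such a $G$, every derivative of order $j$ of a member $f$ is at most $\Lambda^j|f(G)|$ in modulus. Taylor's formula gives
$$\Big|\frac{f(G')}{f(G)}-1\Big|\le e^{\Lambda\sqrt{nd}\,\|G'-G\|}-1\le\frac\theta3\tag{8}$$
for $G'$ as in the statement, if $C$ is large enough.

The case $k=0$ is trivial, so let $k\ge1$. Choose $k$ columns of $W_{L,J}$ that are independent at $G$, and call this submatrix $V$. The vectors $z$ for which $V(G)z$ lies in the closed cells of $w_J$ form a bounded polytope. It contains a point that maps to $w_J$.

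Each vertex has the form $z=V_I(G)^{-1}\tau_I$ for $k$ rows $I$ and thresholds $\tau_I$. Put $z'=V_I(G')^{-1}\tau_I$. For $j\notin I$ and an end $\tau$ of cell $j$,
$$V_j(G)z-\tau=-\det\begin{bmatrix}V_I(G)&\tau_I\\ V_j(G)&\tau\end{bmatrix}\Big/\det V_I(G),$$
and the same formula holds for $(G',z')$. The numerator either vanishes identically or belongs to the family. By (8),
$$|V_j(G')z'-V_j(G)z|\le\theta|V_j(G)z-\tau| .$$
For $j\in I$ the left side is zero.

The quantity $V_j(G)z-\tau$ does not change sign on the polytope, so this inequality passes to convex combinations of vertices. Take a combination that represents $w_J$, form the same combination of the $z'$, and pad it with zeros. The result is the parameter of the required $w'$. ∎

**Proof of Theorem 3(a).** Apply Lemma 3 to each trajectory, with $J$ the set of all its samples, $k=D$, and $\theta=1/2$. ∎

A long trajectory has to be cut into pieces that can be shadowed separately. Call a sample *$\delta$-close* if it lies within $\delta h$ of a threshold.

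**Lemma 4 (Gluing).** *Let Assumptions 1 and 2 hold for one trajectory. There are $c_0,C_4>0$ such that for every integer $k\ge1$ and every $0<\delta\le1$, the following holds with probability at least $1-T(C_4\delta)^k$.*

*The trajectory contains disjoint windows, called pieces, of length at most $2nk$ and with this property. Suppose that $\|G'-G\|\le c_0\delta h$, and that each piece can be replaced by a trajectory of $G'$ in the same cells with every sample moved by at most $c_0\delta h$. Then $G'$ is consistent.*

*Proof.* Consider the windows $[(2j+1)n,(2j+2)n]$ for $j\ge0$. Call such a window a *bridge* if none of its samples is $\delta$-close.

Condition on the past up to $x_{2jn}$. Each state in window $j$ has a bounded density, since the preceding $n$ excitations enter it through a matrix of full row rank. Each input has a bounded density because of $v_t$. The $\delta$-close values of a channel have total length at most $4\delta$. So window $j$ fails to be a bridge with conditional probability at most $C_4\delta$.

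With the stated probability, no $k$ consecutive windows fail. Deleting the transitions of the bridges then leaves pieces of length at most $2nk$. A final piece of length zero is left unchanged.

Replace the pieces as in the statement. On each bridge, run $G'$ from the new initial state with the old inputs. The states deviate from the old ones by at most $Cc_0\delta h$. The controllability matrix of $G'$ has a bounded right inverse for $G'$ near $G$. An input correction of size at most $Cc_0\delta h$ therefore reaches the new terminal state exactly. For small $c_0$, every sample of the bridge moves by less than $\delta h$ and stays in its cell. ∎

**Proof of Theorem 2(b).** Take $C_4\ge1$, and put
$$k=\Big\lceil\sqrt{(\log T)/b}\Big\rceil,\qquad \delta=T^{-3/k}/C_4 .$$
Lemma 4 then holds with probability at least $1-T^{-2}$.

Apply Lemma 3 to all samples of each piece, with $\theta=c\delta$ for a small $c$. The rank is at most $n+2nmk$, and each sample moves by at most $c_0\delta h$. So every $G'$ within $\delta\,2^{-Cbk}$ of $G$ is consistent. The result follows from
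$$bk\le b+\sqrt{b\log T},\qquad \log(1/\delta)\le3\sqrt{b\log T}+C.\qquad∎$$

**Proof of Theorem 2(c).** For the upper bound, choose the largest $L$ with $D=n+Lm\le\alpha$. Both exponents in Theorem 3(b) then exceed $\alpha+1-m$ strictly:
$$D+1>\alpha+1-m,\qquad 1+\frac{\alpha^2}{D+1}\ge1+\frac{\alpha^2}{\alpha+1}>\alpha .$$
The strict inequalities absorb the powers of $b$.

For the lower bound, take $k=\lfloor\alpha\rfloor+1$ and $\delta=2^{-\alpha b}$. Then $T\delta^k\to0$. So Lemma 4 holds with probability tending to one, and its pieces have length at most the constant $2nk$.

The states $x_s$ have uniformly bounded densities. For $s\ge n$ this was shown in Lemma 4. For $s<n$ it follows by induction from the density of $x_0$, because $[A_0,B]$ has full row rank. Hence the parameter of every window of length at most $2nk$ has a bounded density and bounded support.

Any $k$ samples of rank $k$ in such a window are therefore all $\delta$-close with probability at most $C\delta^k$. There are at most $CT$ choices of window and samples. With probability tending to one, the set $J$ of $\delta$-close samples in each piece thus has rank at most $k-1$.

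Let $\|G'-G\|\le\theta c_1b^{-2}2^{-(\alpha+1)b}$, where $\theta$ and $c_1$ are small constants. This distance is at most $\theta\delta h$. Since $k\le\alpha+1$, Lemma 3 applies to $J$. It gives $w'$ whose samples in $J$ lie in the correct cells and move by at most $\theta\delta h$.

It remains to control the other samples. Write $W_J$ for the rows $J$ of the matrix of the piece, and $\xi$ for its true parameter. No nonzero minor vanishes at $G$, so $W_J$ has constant rank near $G$ and its pseudoinverse is bounded there. Consider the trajectory of $G'$ with parameter
$$\xi+W_J(G')^\dagger\big(w'_J-W_J(G')\xi\big).$$
It agrees with $w'$ on $J$, and it is within $C\theta\delta h$ of the true piece everywhere. The samples outside $J$ are not $\delta$-close, so they too keep their cells when $\theta$ is small. Lemma 4 shows that $G'$ is consistent. ∎

**Remark 2 (Coupling is necessary).** Apply Theorem 3(a) with $L=1$. For almost every plant, a set containing all matrices that explain each transition separately has radius at least $cb^{-2}2^{-(n+m+1)b}$, whatever the record. This covers both uncertainty sets of [3]. The bound of Theorem 2(a) falls below this floor as $T$ grows.

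**Remark 3.** The lower bounds concern certificates that are always correct. They do not apply to confidence regions that may fail with small probability, or to estimators based on dither such as those of [15].

## IV. Guaranteed Cost Controller under the Refined Certificate

Write $\bar G=[\bar A,\bar B]$. We use the design of [1, Theorem 2] with $(\bar G,\bar\rho)$ in place of $(\hat G,\rho)$. It seeks $K$, $P\succ0$ and $\nu>0$ such that, for all $x,z\in\mathbb R^n$,
$$\|(\bar A-\bar BK)x+z\|_P^2-\|x\|_P^2+\|x\|^2_{Q+K^\top RK}+\nu\bar\rho^2(\|x\|^2+\|Kx\|^2)\le\nu\|z\|^2 .\tag{9}$$
Schur complements turn (9) into an LMI in $(P^{-1},KP^{-1},\nu^{-1})$.

Let $P_\star$ and $K_\star$ be the Riccati solution and the optimal gain of the true plant. Constants in this section may also depend on $Q$ and $R$.

**Theorem 4 (Guaranteed cost).** *Let Assumption 1 and (2) hold.*

*(a) For any solution of (9), the feedback $u=-Kx$ stabilizes every consistent plant, with cost at most $x^\top Px$ from the state $x$. If $0<\bar\rho\le c$, then (9) has a solution with $P=(1+C\bar\rho)P_\star$.*

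*(b) Suppose that $A$ is invertible. If a controller has cost at most $\bar J$ from $x$ on every consistent plant, then*
$$\bar J\ge x^\top P_\star x+c\min\{\rho_\star,1\}\|x\|^2 .$$

*Proof.* (a) For a consistent $G'$, put $z=(G'-\bar G)(x,-Kx)$ in (9). By Theorem 1, $\|z\|^2\le\bar\rho^2(\|x\|^2+\|Kx\|^2)$. So $x^\top Px$ decreases by at least the stage cost along the closed loop, which proves the first claim.

For the second, take $K=K_\star$ and $P=(1+s)P_\star$ with $0<s\le1$. Put $A_\star=A-BK_\star$ and $S=Q+K_\star^\top RK_\star\succ0$. Since $\|\bar G-G\|\le\bar\rho$, Young's inequality gives
$$\|(\bar A-\bar BK_\star)x+z\|_P^2\le\|A_\star x\|_P^2+C_5\bar\rho\|x\|^2+C_5\|z\|^2/\bar\rho .$$
The Riccati equation gives $\|A_\star x\|_P^2-\|x\|_P^2+\|x\|_S^2=-s\|x\|_S^2$. Hence (9) holds with $\nu=C_5/\bar\rho$ and $s=C\bar\rho$.

(b) The plant $(1+s)G$ is consistent for $s=\min\{\rho_\star,1\}/(2\|G\|)$. Its trajectories are those of $G$ multiplied at time $t$ by $(1+s)^t$. If the first input is $u$, its cost is therefore at least
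$$\|x\|_Q^2+\|u\|_R^2+(1+2s)\|Ax+Bu\|_{P_\star}^2
=\|x\|_{P_\star}^2+\|u+K_\star x\|^2_{R+B^\top P_\star B}+2s\|Ax+Bu\|^2_{P_\star}.$$
The last two terms sum to at least $cs\|A_\star x\|^2$. The matrix $A_\star=(I+BR^{-1}B^\top P_\star)^{-1}A$ is invertible, and the claim follows. ∎

For almost every plant and each large fixed $b$, the setting of Theorem 2 thus gives, with high probability, a best guaranteed cost that exceeds the optimal cost by $2^{-\Theta(\sqrt{\log T})}\|x\|^2$. Minimizing $x^\top Px$ subject to (9) attains this order of the exponent.

## V. Examples

The examples are analytical; no simulations are reported.

### A. Mass-Spring-Damper and DC Motor

The sampled mass-spring-damper of [1] is controllable, with eigenvalues $e^{-0.1}$ and $e^{-0.15}$. Theorem 2(a) applies to one long uniformly excited trajectory. For large $b$, the radius $\bar\rho$ tends to zero while $\rho$ stays above $c2^{-b}$.

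For almost every plant of the same dimensions, Theorem 3 gives the limiting radius $2^{-4b}$ from isolated transitions and $2^{-(L+3)b}$ from trajectories of length $L$, up to powers of $b$.

The DC motor of [1] has an eigenvalue at $1$. Theorems 1 and 4 apply to it, but Theorem 2(a) does not.

### B. Two Plants with an Error Floor

Neither spectral hypothesis of Theorem 2(a) can be dropped. Let $n=m=1$, and give both channels the range $[-1,1)$. The thresholds are then multiples of $2h$.

For $x_{t+1}=u_t$, put $u'_t=\tilde u_t$ and $x'_{t+1}=\beta\tilde u_t$. These samples keep their cells when $|\beta-1|\le h$. So every certificate has radius at least $h$.

For $x_{t+1}=x_t+u_t$, write $x_t=\tilde x_t+\eta_t$. Then
$$u_t=(\tilde x_{t+1}-\tilde x_t)+(\eta_{t+1}-\eta_t).$$
The first term is a multiple of $2h$, and the second lies in $(-2h,2h)$. Halving the second term gives an input $u'_t$ in the same cell. The states $x'_t=\beta(\tilde x_t+\eta_t/2)$ satisfy $x'_{t+1}=x'_t+\beta u'_t$, and they keep their cells when $|\beta-1|\le h/2$. So every certificate has radius at least $h/2$, whatever the record.

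## VI. Conclusions

We constructed a worst-case identification certificate that uses only quantized data and is never larger than the bound of [1]. Consider a controllable, noise-free plant under unsaturated random excitation, whose state matrix is invertible with no eigenvalue on the unit circle. At every sufficiently large fixed word-length, the radius of the certificate vanishes and the guaranteed cost approaches the optimum.

The convergence is slow, but for almost every plant the order $\sqrt{\log T}$ of its exponent cannot be improved. Our constants depend on the plant and are not explicit. The leading constant of the exponent was identified only when $T$ is a large fixed power of $2^b$ and $b\to\infty$. Its value at a fixed word-length remains open.

## References

[1] S. Ataei, D. Maity, and D. Goswami, "Data to certificate: Guaranteed cost control with quantization-aware system identification," arXiv:2510.13024, 2025.

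[2] Z. Li and G. Yang, "Data-driven control of linear systems using quantized data," arXiv:2610.05724, 2026.

[3] A. Bisoffi, L. Li, C. De Persis, and N. Monshizadeh, "Controller synthesis for input-state data with measurement errors," arXiv:2402.04157, 2024.

[4] C. Wang and D. Angeli, "Data-driven synthesis of robust positively invariant sets from noisy data," arXiv:2603.22460, 2026.

[5] J. Miller, T. Dai, and M. Sznaier, "Data-driven stabilizing and robust control of discrete-time linear systems with error in variables," arXiv:2210.13430, 2022.

[6] V. Cerone, V. Razza, and D. Regruto, "Set-membership errors-in-variables identification of MIMO linear systems," *Automatica*, vol. 90, pp. 25–37, 2018.

[7] M. Casini, A. Garulli, and A. Vicino, "Feasible parameter set approximation for linear models with bounded uncertain regressors," *IEEE Transactions on Automatic Control*, vol. 59, 2014.

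[8] Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, "Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis," in *International Conference on Machine Learning*, 2024.

[9] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908, 2026.

[10] L. Dorst and A. W. M. Smeulders, "Discrete straight line segments: Parameters, primitives and properties," in *Vision Geometry*, pp. 45–62, American Mathematical Society, 1991.

[11] N. Dubbini, M. Monge, and A. Bicchi, "Left invertibility of I/O quantized linear systems in dimension 1: A number theoretic approach," arXiv:0911.0768, 2009.

[12] A. Rényi, "Representations for real numbers and their ergodic properties," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 8, pp. 477–493, 1957.

[13] V. Bernik, D. Kleinbock, and G. A. Margulis, "Khintchine-type theorems on manifolds: The convergence case for standard and multiplicative versions," *International Mathematics Research Notices*, no. 9, pp. 453–486, 2001.

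[14] J. W. S. Cassels, *An Introduction to Diophantine Approximation*. Cambridge University Press, 1957.

[15] J. Chen, Y. Wang, and M. K. Ng, "Quantized low-rank multivariate regression with random dithering," arXiv:2302.11197, 2023.
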